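# Large Margin Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron keeps one weight vector and reaches a fraction $1-\epsilon$ of the margin $\gamma$ after about $K=1/(\epsilon\gamma^2)$ updates, whatever the order of presentation. A learner that stores its $m$ training patterns needs at most $m$ updates. We show that for learners with little memory the cost is decided by the threshold of the misclassification condition. If every margin mistake triggers an update, any learner with $d^{1+\delta}$ bits can be forced to make $K^{1-\delta-o(1)}$ updates on a fixed set of only $d$ patterns, for $d^{\omega(1)}\le K\le\exp(d^{o(1)})$. If thresholds may be chosen freely in successive runs, then for every fixed $\delta>0$ a learner holding $O(d^\delta)$ vectors needs a number of updates polynomial in $m$, the dimension $d$, the word length and $\log K$. This bound holds for every order and involves no condition number.

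## 1 Introduction

The perceptron forgets each pattern as soon as it has used it. On patterns in the unit ball with margin $\gamma$ it stops after at most $\gamma^{-2}$ updates [17]. Later algorithms such as ROMMA [12] and ALMA [10] approach the maximum margin with the same memory. Panagiotakopoulos and Tsampouka [18] proved that the perceptron with fixed margin condition (PFM) reaches a fraction $1-\epsilon$ of it in $O(K\log K)$ updates, where $K=1/(\epsilon\gamma^2)$. They also introduced the perceptron with dynamic margin (PDM), whose threshold follows an upper bound on the unknown margin. Their bounds hold for every order of presentation, a freedom they use to present nested active sets. They found that successive runs with lower thresholds save updates, and they contrasted their strictly online algorithms with solvers that keep information on individual patterns.

This raises the question of how many updates forgetting really costs on a finite training set. Storing the $m$ patterns brings the number down to $m$. Cutting-plane learners need a number polynomial in $d$ and $\log K$, but store a $d\times d$ matrix [14]. Their recursive version divides the memory by $p$ at the price of an exponent $p$ in the number of steps [6]. Away-step Frank–Wolfe methods converge linearly, at a rate governed by a condition number that can be exponentially large [11,19]. Their linear-memory variants exploit the facial structure of the polytope [8]; see also [7].

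Lower bounds were sought by Woodworth and Srebro [20] and obtained for convex optimization by Marsden et al. [15], with recent improvements in [16]. Closest to our work is the theorem of Blanchard [5] on finding a point in a convex set of inradius $\gamma$ from a separation oracle. With $d^{1+\delta}$ bits, deterministic algorithms need roughly $\gamma^{-2(1-\delta)/(1+1.01\delta)}$ queries. Yu and Blanchard [21] treat higher accuracies. These theorems concern arbitrary convex sets. The oracle of [5] keeps drawing new random constraints, so it does not describe a small training set that is visited repeatedly.

In the present work we prove two results on fixed training sets. First, a learner that reacts to every margin mistake and has $d^{1+\delta}$ bits can be forced to make $K^{1-\delta-o(1)}$ updates by only $d$ patterns. Thus PFM is essentially optimal among such learners with almost linear memory, whatever their update rule. Second, a learner that chooses its thresholds freely and performs successive runs needs only polynomially many updates while holding $O(d^\delta)$ vectors. To our knowledge, neither a superpolynomial lower bound on data of polynomial size nor a condition-free polynomial upper bound with polynomially subquadratic memory was known in this model. Together the results separate the two kinds of learners exponentially.

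Section 2 fixes the model and explains the two constructions. Section 3 proves the theorems, using three subroutines that are supplied in Sect. 4. Section 5 states what remains open.

## 2 Motivation of the Constructions

The patterns $y_1,\dots,y_m\in\mathbb R^d$, $d\ge2$, are already augmented and multiplied by their labels. They have norm at most 1, and their coordinates are multiples of $2^{-b}$. The maximum margin is
$$\gamma_*=\max_{\|u\|=1}\min_i u\cdot y_i .$$
The learner knows $m,d,b$, an accuracy $\epsilon\in(0,1]$ and a bound $0<\gamma\le\gamma_*$. A vector $a$ is *$\epsilon$-accurate* if $a\cdot y_i>(1-\epsilon)\gamma_*\|a\|$ for all $i$. We put $K=1/(\epsilon\gamma^2)$ and take logarithms to base 2.

A *learner with $M$ bits* has a state in $\{0,1\}^M$. The state determines a weight vector $a$ and a threshold $\theta$, hence a misclassification condition
$$a\cdot y\le\theta. \tag{1}$$
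A *teacher*, who sees $a$ and $\theta$, presents any training pattern satisfying (1). This is an *update*. If there is no such pattern, the teacher reports the *end of a run*. The next state is an arbitrary, possibly randomized, function of the state and the reply. As in [5,15], only the state counts as memory. A learner that stops remains in its last state, whose weight vector is its output.

A pattern is a *mistake* of $a$ if
$$a\cdot y\le(1-\epsilon)\gamma\|a\|. \tag{2}$$
The learner is *reactive* if $\theta\ge(1-\epsilon)\gamma\|a\|$ in every state it reaches, so that every mistake can cause an update. PFM and PDM are reactive. For $\epsilon=1$, so is every learner with nonnegative thresholds.

Against a reactive learner we use pairs of nearly opposite random patterns. Separating them amounts to finding a vector nearly orthogonal to the rows of a Gaussian matrix. The rows are divided into levels, and the teacher turns to a level only when the weight vector is nearly orthogonal to all lower levels. Each level has an active set that is emptied when full. To fill it, the learner must produce more independent vectors orthogonal to the level below than it can remember. It must therefore see most of that level again, which fills the lower active set many times. The costs of the levels multiply.

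This hierarchy comes from [5], and the counting of orthogonal vectors from [15]. Our new step is to replace fresh random constraints by a greedy choice among fixed rows. A greedy teacher can be simulated from the rows it actually presents, however long the interaction lasts.

For the upper bound we need a matrix that makes the current set of candidate solutions round, as in random-walk methods for convex programs [4]. Its rows can be rescaled patterns, provided that we can call them back. However, a condition that singles out one pattern may take as many bits as the pattern itself.

We therefore call back many patterns with one vector. As a linear objective moves along a line, its maximizer runs through a sequence of vertices, as in parametric linear programming [9]. We show that the line can be placed so that the average of this sequence is close to any prescribed point of the convex hull. If the prescribed points are random and the patterns are few, a small number of such sequences span the space robustly. The old lines are needed to find the new ones but not to use them, so the costs of successive stages add.

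## 3 Theoretical Analysis

The lower bound needs one fact about singular values, which we list in decreasing order.

**Lemma 1.** *Let $2\le k\le d$ and $s=\lceil k/(2\log d)\rceil$. Let $H$ be a $k\times k$ matrix with unit diagonal. Suppose its entries have absolute value at most $1$ below the diagonal and at most $1/(4k)$ above it. Then $\sigma_s(H)\ge1/4$.*

*Proof.* Let $T$ be the lower triangular part of $H$. Since $\det T=1$ and $\|T\|\le d$,
$$1\le d^{\,s-1}\sigma_s(T)^{k-s+1}\le2^{k/2}\sigma_s(T)^{k-s+1}.$$
As $k-s+1\ge k/2$, we get $\sigma_s(T)\ge1/2$. Finally, $\|H-T\|\le1/4$. ∎

**Theorem 1.** *Let $d$ be sufficiently large, $M\ge d$ and $\gamma\le1/2$. Put*
$$L=\left\lfloor\frac{\log K}{\log(2048\,d\log d)}\right\rfloor-2,\qquad \Lambda=\frac{d^2}{1100\,L^2M\log d},$$
*and assume $L\ge1$ and $\Lambda\ge2$. For every reactive learner with $M$ bits there are a teacher and a set of at most $d$ patterns in $\mathbb R^{d+1}$, with $\gamma_*\ge\gamma$ and $b=\lceil\log(dK)\rceil$, for which the following holds. With probability at least $1/2$, the learner makes at least $\Lambda^L$ updates before its weight vector is $\epsilon$-accurate.*

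*Proof.* Set
$$n=2\left\lfloor\frac d{4L}\right\rfloor,\quad k=\left\lceil\frac{16M\log d}n\right\rceil,\quad \rho=(2048\,d\log d)^{-1/2},\quad \theta_j=\rho^{L+1-j}\ \ (0\le j\le L).$$
Then $nL\le d/2$, $n\ge d/(4L)$ and $k\le17M(\log d)/n$. Consequently
$$n/(4k)\ge\Lambda\ge2. \tag{3}$$

*The training set.* Let $G$ be an $nL\times d$ matrix of independent standard Gaussians, divided into blocks $G_1,\dots,G_L$ of $n$ rows. Fix a unit vector $e$. By standard Gaussian estimates, with probability $1-o(1)$ we have $\|G\|\le2\sqrt d$ and there is a unit vector $u\in\ker G$ with $u\cdot e\ge1/2$. We call such a $G$ regular.

Let $\beta$ be $(1-\epsilon)\gamma$ rounded down to a multiple of $2^{-b}$. Each row $g$ gives two patterns $(z,\beta)$, where $z$ is
$$\frac{\frac12\theta_0e\pm g}{3\sqrt d}$$
rounded to the grid. Put $\mu=\theta_0/(24\sqrt d)$. We have $\mu\ge2\rho^{L+2}\ge2/\sqrt K$, so the rounding error has norm at most $\mu$.

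For regular $G$ the patterns have norm at most 1, and $u\cdot z\ge2\mu-\mu=\mu$. Since $\gamma-\beta\le2\epsilon\gamma$, the direction $(\mu u,\beta)$ shows that
$$\gamma_*^2\ge\mu^2+\beta^2\ge4\epsilon\gamma^2+\beta^2\ge\gamma^2 .$$

Given a weight vector $a$, let $w$ be its first $d$ coordinates normalized to unit length, or $w=e$ if they vanish. If $|g\cdot w|>\theta_0$, one of the two patterns of $g$ has $z\cdot w<-4\mu+\mu<0$. That pattern satisfies $a\cdot y\le\beta\|a\|$ and is a mistake. "Presenting $g$" will mean presenting this pattern.

*The teacher.* Level $j$ has an active set $W_j$ of rows of $G_j$, initially empty. Given $w$, the teacher examines $j=1,\dots,L$ in turn and stops as soon as it has presented a row:

- If a row of $W_j$ has $|g\cdot w|>\theta_0$, it presents the one of lowest index.
- Otherwise, if $\|G_jw\|_\infty>\theta_j$, it presents the row of $G_j$ maximizing $|g\cdot w|$, of lowest index in case of ties, and inserts it into $W_j$. If $W_j$ then has $k$ rows, it is emptied.

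If no level presents a row, the teacher gives up. Until then every presented pattern is a mistake.

The emptyings of $W_j$ divide time into *rounds of level $j$*. A round presents at most $k$ distinct rows of $G_j$. Fix the coins of the learner, which becomes deterministic with time-dependent transitions. We show that with probability $1-o(1)$ over $G$ the following hold during the first $\Lambda^L$ steps.

(a) For $j<L$, every complete round of level $j+1$ presents more than $n/2$ distinct rows of $G_j$.

(b) The teacher does not give up before presenting more than $n/2$ distinct rows of $G_L$.

*Simulation.* A configuration consists of the time, the learner's state and the indices in the active sets. As $\Lambda^L\le2^{nL}$, there are at most $2^{M+2nL}\le2^{M+d}$ configurations to consider.

Fix a level $j$, a configuration and a set $I$ of $n/2$ indices in block $j$. The *restricted process* starts from this configuration with the rows of $G_j$ outside $I$ replaced by zero. It is independent of the removed rows. Moreover, it agrees with the true process from the same configuration for as long as the latter presents no removed row. Indeed, zero rows trigger neither rule, and a row selected by either rule is still selected after other rows are set to zero.

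*Proof of (a).* Consider a complete round of level $j+1$. Let $g_1,\dots,g_k$ be the inserted rows and $w_1,\dots,w_k$ the vectors that caused their insertion. Let $X$ have columns $x_i=w_i/(g_i\cdot w_i)$. The teacher's rules give
$$g_i\cdot x_i=1,\qquad |g_p\cdot x_i|\le1\ \text{ for all }p,\qquad |g_p\cdot x_i|\le\frac{\theta_0}{\theta_{j+1}}\le\rho^2\le\frac1{4k}\ \text{ for }p<i .$$
Apply Lemma 1 to the matrix $(g_p\cdot x_i)$, and recall that each $w_i$ passed level $j$. For regular $G$ we obtain
$$\sigma_s(X)\ge\frac1{8\sqrt d},\qquad \|X^{\mathsf T}g\|_\infty\le\frac{\theta_j}{\theta_{j+1}}=\rho\quad\text{for every row }g\text{ of }G_j. \tag{4}$$

If the round presents at most $n/2$ distinct rows of $G_j$, then $X$ is produced by the first $k$ insertions at level $j+1$ of some restricted process. Fix such a process and condition on everything except its removed rows. If its matrix $X$ exists and satisfies the first inequality in (4), each removed row satisfies the second with probability at most
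$$\Pr[\chi_s^2\le64dk\rho^2]\le\Pr[\chi_s^2\le s/16]\le(\mathrm e/16)^{s/2}\le2^{-s}.$$
There are $n/2$ removed rows, and $sn/2\ge4M$. A union bound over levels, configurations and sets $I$ shows that $G$ is regular and (a) fails with probability at most $L\,2^{M+d+n-4M}=o(1)$.

*Proof of (b).* Use the restricted processes for level $L$ that start from the initial configuration. The unit vector $w$ at which such a process gives up is independent of its removed rows. They all satisfy $|g\cdot w|\le\theta_L=\rho$ with probability at most $\rho^{n/2}$. Hence (b) fails with probability at most $2^n\rho^{n/2}=o(1)$.

*Counting.* An interval of time that presents more than $n/2$ distinct rows of $G_j$ contains at least $n/(2k)-2\ge\Lambda$ complete rounds of level $j$, by (3). Suppose the teacher gave up after fewer than $\Lambda^L$ steps. By (b), at least $\Lambda$ rounds of level $L$ would have been completed. Repeated use of (a) would then give $\Lambda^L$ disjoint rounds of level 1, a contradiction.

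This holds with probability $1-o(1)$ over $G$ for every choice of coins. By averaging, some regular $G$ works with probability at least $1/2$ over the coins. ∎

*Remark 1.* Let $0\le\delta<1$, $M=d^{1+\delta+o(1)}$ and $d^{\omega(1)}\le K\le\exp(d^{o(1)})$. Then $L=(1-o(1))\log K/\log d$ and $\Lambda=d^{1-\delta-o(1)}$, so the bound is $K^{1-\delta-o(1)}$. For $\delta=0$ this matches the bound of [18] for PFM up to a factor $K^{o(1)}$. The proof is unchanged if the index of each pattern is revealed, so keeping a dual variable for every pattern does not help against this teacher.

We now turn to the upper bound. For a finite symmetric set $V$ spanning $\mathbb R^d$, write
$$C=\operatorname{conv}V,\qquad N(h)=\max_{v\in V}v\cdot h,$$
and let $v(h)$ be a maximizer chosen by a fixed rule. Our first lemma says that vectors whose hulls nearly contain a few random points of $C$ must control the whole norm $N$.

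**Lemma 2.** *Let $|V|\le p$, $0<\alpha<1$, $\eta=\alpha/(12d^2p)$, and let $q,r$ be positive integers with $q^r>d$. For $j=1,\dots,r$, let $S_j\subseteq V$ be a random set. Let batch $j$ consist of $q$ independent uniform points of $C$, independent of $S_1,\dots,S_{j-1}$. With probability at least $1-r\alpha$ the following holds: if batch $j$ lies in $\operatorname{conv}S_j+\eta C$ for every $j$, then*
$$N(h)\le(2d^2/\eta)^r\max_{v\in S_1\cup\dots\cup S_r}|v\cdot h|\qquad\text{for all }h .$$

*Proof.* The statement is invariant under linear changes of coordinates. By John's theorem we may assume that $C$ contains the unit ball and lies in the ball of radius $\sqrt d$. Write $\Pi_Z$ for the orthogonal projection onto $Z$. For a fixed subspace $Z$ of dimension $t\ge1$ and a uniform $c\in C$,
$$\Pr[\|\Pi_Zc\|\le x]\le(3dx)^t. \tag{5}$$
To see this, let $F$ be a section of $C$ parallel to $Z^\perp$ of largest volume $f$. Let $\omega$ be the volume of the unit ball $B_Z$ of $Z$. The event in (5) has volume at most $f\omega x^t$. On the other hand, $C$ contains $(1-1/d)F+B_Z/d$, whose volume is at least $f\omega d^{-t}/3$.

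Set $Z_0=\mathbb R^d$. Given $Z_{j-1}$, choose $T_j\subseteq S_j$ maximizing
$$\eta^{-|T_j|}\operatorname{vol}(\Pi_{Z_{j-1}}T_j).$$
Here vol is the $|T_j|$-dimensional volume of the parallelepiped spanned by the projected vectors, equal to 1 for the empty set. Let $U_j$ be their span and $Z_j$ its orthogonal complement in $Z_{j-1}$.

Adding a vector to $T_j$ does not increase the objective, so $\|\Pi_{Z_j}v\|\le\eta$ for all $v\in S_j$. Removing one does not increase it either, so each projected vector is at distance at least $\eta$ from the span of the others. The dual basis in $U_j$ therefore has norms at most $1/\eta$, and
$$\|x\|\le\frac d\eta\max_{v\in T_j}|v\cdot x|\qquad(x\in U_j). \tag{6}$$

If batch $j$ lies in $\operatorname{conv}S_j+\eta C$, each of its points has $\|\Pi_{Z_j}c\|\le2\eta\sqrt d$. Condition on $Z_{j-1}$, of dimension $n\ge1$. There are at most $(2p)^n$ candidates for $T_j$, and each determines $Z_j$. By (5), a candidate with $\dim Z_j>n/q$ satisfies these $q$ inequalities with probability at most $(6d^2\eta)^n=(\alpha/2p)^n$.

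Thus, outside an event of probability $r\alpha$, the assumption on the batches implies $\dim Z_j\le\dim Z_{j-1}/q$ for every $j$. Then $Z_r=0$ and $\mathbb R^d=U_1\oplus\dots\oplus U_r$.

Suppose that $|v\cdot h|\le1$ on all the $S_j$. Let $h_j=\Pi_{U_j}h$ and $h_{<j}=h_1+\dots+h_{j-1}$. The vectors of $T_j$ are orthogonal to $Z_j$, so (6) gives
$$\|h_j\|\le\frac d\eta\left(1+\sqrt d\,\|h_{<j}\|\right).$$
By induction $1+\|h\|\le(2d^{3/2}/\eta)^r$. The claim follows from $N(h)\le\sqrt d\,\|h\|$. ∎

The next lemma encodes such a set of vectors by a single vector. Its sequence of proximal steps is related to recursive regularization [1].

**Lemma 3.** *Let $V$ have at most $p$ vectors, of length at most $\kappa$, where $\kappa\ge1$. Let $\xi$ satisfy $|\xi\cdot(v-v')|\ge\Delta>0$ for all distinct $v,v'\in V$. Let $0<\zeta\le1$, $n=\lceil4p\kappa/\zeta\rceil$ and $\operatorname{dist}(c,C)\le\zeta$. A procedure holding $O(1)$ vectors finds $z$ such that every $h$ with $N(h-z)\le\Delta/4$ satisfies*
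$$\Big\|c-\frac1n\sum_{j=1}^nv(h+j\xi)\Big\|\le5\zeta .$$
*The number of calls to $v(\cdot)$ is polynomial in $p$, $\kappa$, $1/\zeta$ and $\log(2+N(\xi)/\Delta)$.*

*Proof.* The function
$$\Phi(z)=\frac1n\sum_{j=1}^nN(z+j\xi)-c\cdot z$$
is convex and $3\kappa$-Lipschitz. With $H=nN(\xi)$ we have $\Phi(0)\le H$ and $\Phi(z)\ge-H-\zeta\|z\|$.

Let $\pi_t(z)$ minimize $\Phi(x)+\|x-z\|^2/(2t)$, and put $g_t(z)=(z-\pi_t(z))/t$. We use three standard properties of the proximal map. The vector $g_t(z)$ is a subgradient at $\pi_t(z)$. It is no longer than any subgradient at $z$. Finally, $g_t$ is $1/t$-Lipschitz.

Start with $z_0=0$ and $t_0=2H/\zeta^2$. Comparing the proximal objective at $\pi_{t_0}(0)$ and at $0$ shows that $x=\|g_{t_0}(0)\|$ satisfies $x^2/2\le\zeta x+\zeta^2$. Hence $x\le3\zeta$.

Put $t_i=2^{-i}t_0$, and let $J\ge1$ be the least integer with $4\zeta\kappa t_J<\Delta/4$. For $i<J$, compute $z_{i+1}$ within distance $\zeta t_{i+1}/J$ of $\pi_{t_i}(z_i)$. This is done by the averaged projected subgradient method on the ball of radius $3\kappa t_i$ about $z_i$. After $T$ steps its error in value is $O(\kappa^2t_i/\sqrt T)$, so strong convexity makes $T=O((\kappa J/\zeta)^4)$ sufficient. The three properties give
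$$\|g_{t_{i+1}}(z_{i+1})\|\le\|g_{t_{i+1}}(\pi_{t_i}(z_i))\|+\zeta/J\le\|g_{t_i}(z_i)\|+\zeta/J .$$
Return $z=z_J$. At $z^*=\pi_{t_J}(z)$ the function $\Phi$ has a subgradient of norm at most $4\zeta$, and $N(z-z^*)<\Delta/4$.

Take $h$ as in the statement and put $v_j=v(h+j\xi)$ for $0\le j\le n+1$. The numbers $\xi\cdot v_j$ are nondecreasing, so $v_j$ changes fewer than $p$ times. Thus $v_{j-1}=v_j=v_{j+1}$ for all but $2p$ indices $j\in\{1,\dots,n\}$. For such $j$ and any $v'\ne v_j$,
$$(v_j-v')\cdot(h+j\xi)\ge|\xi\cdot(v_j-v')|\ge\Delta>2N(h-z^*).$$
Hence $v_j$ is the unique maximizer at $z^*+j\xi$. Every subgradient of $\Phi$ at $z^*$ is therefore within $4p\kappa/n\le\zeta$ of $\frac1n\sum_{j=1}^nv_j-c$. ∎

We put $\ell=b+\lceil\log(mdK)\rceil$. The following subroutines are established in Sect. 4. Each uses $O(d\ell)$ bits in the applications below.

- **(S1)** Let $f,s$ be affine functions with $s>0$ on the training set. A pattern maximizing $f/s$ can be found with at most $2m$ updates in two runs. The pattern returned does not depend on the teacher.
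- **(S2)** Suppose the rows of a $d\times d$ matrix $B$ can be called one at a time. Suppose each is an integer vector divided by an integer, all of $O(\ell)$ bits. With polynomially many calls we can compute $\det B$ exactly and, if it is nonzero, $B^{-1}x$ and $B^{-\mathsf T}x$ to $O(\ell)$ binary places.
- **(S3)** Let $D\ge d$. Let $\psi$ be convex and $D$-Lipschitz on a cube $Q$ of side at most $D$, with $\min_Q\psi\le-1/D$. From $D^{O(1)}$ values of $\psi$, each of accuracy $D^{-O(1)}$, we can generate a point that, except with probability $1/D$, is within $1/D$ of a uniform point of $\{z\in Q:\psi(z)\le0\}$.

We can now prove our main result.

**Theorem 2.** *For every fixed integer $r\ge1$ there is a randomized learner with $O(d^{1+1/r}\ell)$ bits that stops after $(md\ell)^{O(r)}$ updates and runs. For every training set with $\gamma_*\ge\gamma$ and every teacher, its output is $\epsilon$-accurate with probability at least $1-2^{-\ell}$.*

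*Proof.* Here "polynomial" means $(md\ell)^{O(r)}$, and constants in $O(\ell)$ may depend on $r$. Let $u$ be the optimal unit vector, let $\tau$ be a power of two in $(\epsilon\gamma/4,\epsilon\gamma/2]$, and define
$$P_\theta=\{w:\ \|w\|\le1,\ w\cdot y_i\ge\theta\text{ for all }i\}.$$

We describe an *attempt* which, given a multiple $\beta\in[0,\gamma_*]$ of $\tau$, finds a point of $P_{\beta-\tau}$ with probability at least $1/2$. This suffices for the following reason. The result of an attempt can be checked in one run, and an attempt is aborted if it exceeds its budget or meets an undefined operation. With $O(\ell)$ attempts per value, bisection finds, with the required probability, a $\beta>\gamma_*-\tau$ and a point of $P_{\beta-\tau}$. The margin of this point exceeds $\gamma_*-2\tau\ge(1-\epsilon)\gamma_*$.

An attempt starts at $\theta=\beta-2$. Each stage replaces $\theta$ by $\theta'=(\theta+\beta)/2$, and $\beta-\tau$ is reached in at most $4\ell$ stages. Write $P=P_\theta$ and $P'=P_{\theta'}$. Then
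$$(u+P)/2\subseteq P'\subseteq P. \tag{7}$$
All these sets contain the ball of radius $\tau/2$ about $(1-\tau/2)u$. We use the parameters
$$q=\lfloor d^{1/r}\rfloor+1,\qquad p=2(m+d+1),\qquad \alpha=\frac1{40rq\ell},$$
$$\eta=\frac\alpha{12d^2p},\qquad \chi=\frac{4d^2}\alpha,\qquad \kappa_0=2d\left(\frac{2d^2}\eta\right)^r .$$

*Local norms.* Call $w$ *central* in $P$ if $w+(P-P)/\chi\subseteq P$. For such $w$ the slacks $s_i=w\cdot y_i-\theta$ and $s_0=1-\|w\|^2$ are positive. Let $\nu$ be the least power of two with $\nu^2\ge s_0$, let $e_1,\dots,e_d$ be the coordinate vectors, and take
$$V=\pm\{y_1/s_1,\dots,y_m/s_m,\ 2w/s_0,\ e_1/\nu,\dots,e_d/\nu\}.$$
Two applications of (S1) compute $v(h)$.

If $w\pm h\in P$, then $N(h)\le1$. Conversely, $N(h)\le1/(4d)$ implies $w\pm h\in P$, since $\|h\|^2\le4ds_0N(h)^2$. Therefore
$$(P-P)/\chi\subseteq\{N\le1\}\subseteq2d\,(P-P). \tag{8}$$

*The invariant.* At the start of a stage we hold a central $w$ with $O(\ell)$-bit coordinates. We also hold a description of a matrix $B$ with rows in $V$ such that
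$$\|Bh\|_\infty\le N(h)\le\kappa_0\|Bh\|_\infty . \tag{9}$$
The description consists of a vector $\xi$, at most $rq$ vectors called *keys*, and an address for each row. The address says either that the row is some $e_i/\nu$, or that it is $v(h+j\xi)$ for a specified key $h$ and integer $j$.

All coordinates and addresses have $O(\ell)$ bits, so the description takes $O(dq\ell)$ bits. A row can be called with $O(m)$ updates, and (S2) applies. Initially $P$ is the unit ball, and we take $w=0$ and $B=I$. A stage restores the invariant for $P'$ in three steps.

*Step 1: a new centre.* In the coordinates $x=w+B^{-1}z$ consider
$$\psi(z)=\max\left\{\max_i\frac{\theta'-x\cdot y_i}{s_i},\ \frac{\|x\|^2-1}{s_0}\right\},$$
which is evaluated by (S1) and (S2). The set $\{\psi\le0\}$ corresponds to $P'$. By (8) and (9) it lies in the cube $\|z\|_\infty\le\chi$.

At $x=w+h$, the derivatives of the terms of $\psi$ in a direction $h'$ are at most $(1+8dN(h))N(h')$ in absolute value. By (9), $\psi$ thus has a polynomial Lipschitz constant on the cube. Also $\psi\le-1/2$ at $x=(u+w)/2$. So (S3) approximates a uniform point $x\in P'$, with failure probability at most $\alpha$.

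By John's theorem there are a point $o$ and a centred ellipsoid $E$ with $o+E\subseteq P'\subseteq o+dE$. With probability at least $1-\alpha$, the point $x$ lies in $o+(1-\alpha/d)(P'-o)$. Then $x+(\alpha/d)E\subseteq P'$, and hence $x+2(P'-P')/\chi\subseteq P'$.

Every point of $x+(P'-P')/\chi$ is therefore central. By (7)–(9), a polynomial $D$ in (S3) keeps the sampling error within half of this allowance. As $P'$ contains a ball of radius $\tau/2$, rounding to $O(\ell)$ bits stays within the other half.

We obtain a central $w'$, with its own $V',C',N'$ and $v'(\cdot)$. By (7) and (8), the norms $N$ and $N'$ agree within a factor $4d\chi$. With $\kappa=4d^{3/2}\chi\kappa_0$ this gives
$$\|Bh\|/\kappa\le N'(h)\le\kappa\|Bh\|. \tag{10}$$

*Step 2: new keys.* Draw the coordinates of $\xi'$ uniformly from $\{1,\dots,\lceil p^2/\alpha\rceil\}$. Except with probability $\alpha$, the products $\xi'\cdot v$ for $v\in V'$ are distinct. They are fractions with $O(\ell)$-bit denominators, so they differ by at least some known $\Delta=2^{-O(\ell)}$.

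Transform directions by $B$ and the vectors of $V'$ by $B^{-\mathsf T}$. By (10), the body $\hat C=B^{-\mathsf T}C'$ lies between the balls of radii $1/\kappa$ and $\kappa$. Put $\zeta=\eta/(6\kappa)$ and apply (S3) on $[-2\kappa,2\kappa]^d$ to
$$\psi(c)=\operatorname{dist}(c,\hat C)-\zeta=\max_{\|z\|\le1}\big(c\cdot z-N'(B^{-1}z)\big)-\zeta .$$
The subgradient method evaluates this function to inverse polynomial accuracy in polynomially many steps.

The set $\{\psi\le0\}$ lies between $\hat C$ and $(1+\zeta\kappa)\hat C$, and $d\zeta\kappa\le\alpha/2$. Except with probability $\alpha$, we therefore obtain a point within $\zeta$ of an exactly uniform $c\in\hat C$.

Apply Lemma 3 to the computed point and the direction $B\xi'$, and store $B^{-1}z$, rounded, as a key $h$. Here $J=O(\ell)$ and $\|h\|=2^{O(\ell)}$, and $O(\ell)$ bits per coordinate meet the tolerance $\Delta/4$. The total error is at most $6\zeta$ in the transformed coordinates. In the original ones this gives
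$$B^{\mathsf T}c\in\operatorname{conv}\{v'(h+j\xi'):1\le j\le n\}+\eta C' .$$

Produce $r$ batches of $q$ keys independently in this way. Let $S$ be the set of all vectors $v'(h+j\xi')$ that they address. By Lemma 2, except with a further probability $r\alpha$,
$$N'(h)\le(2d^2/\eta)^r\max_{v\in S}|v\cdot h|\qquad\text{for all }h. \tag{11}$$

*Step 3: a new matrix.* We extract a barycentric spanner as in [3]. Start with the matrix $B'$ whose rows are $e_i/\nu'$. As long as replacing some row by a vector of $S$ more than doubles $|\det B'|$, make the replacement. Only addresses are stored, and determinants are computed by (S2).

The absolute value of the determinant stays between $1$ and $2^{O(d\ell)}$, so there are $O(d\ell)$ replacements. At the end, Cramer's rule expresses every $v\in S$ in the rows of $B'$ with coefficients at most 2 in absolute value. Thus $|v\cdot h|\le2d\|B'h\|_\infty$, and (11) gives (9) for $B'$ and $N'$ with the same $\kappa_0$.

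The rows of $B'$ are called using only $\theta'$, $w'$, $\xi'$ and the new keys. The old description is erased. Every stage therefore has the same polynomial cost and uses $O(dq\ell)$ bits. A stage fails with probability at most $(3+rq+r)\alpha\le5rq\alpha$, so an attempt fails with probability at most $1/2$. ∎

*Remark 2.* Take $K=2^{d^{1/5}}$, $\gamma\le1/2$, $m\le d$ and $b=\lceil\log(dK)\rceil$. Theorem 2 with $r=5$ uses $O(d^{7/5})$ bits and $d^{O(1)}$ updates. By Theorem 1, every reactive learner with $d^{3/2}$ bits can be forced to make $2^{\Omega(d^{1/5})}$ updates. This includes $\epsilon=1$. Successive runs with nonnegative thresholds, such as those of [18], therefore cannot achieve a polynomial bound. The learner must sometimes ignore misclassified patterns.

*Remark 3.* An oracle returning a pattern that minimizes $a\cdot y$ can serve as a teacher. Theorem 2 thus computes the distance from the origin to a polytope with $m$ vertices not containing it, within a factor $1-\epsilon$, from polynomially many linear minimizations and with no dependence on facial condition numbers.

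## 4 Implementation in Small Memory

**Maximizing a ratio (S1).** The condition $0\cdot y\le0$ supplies a first pattern. While holding a pattern of ratio $\lambda$, ask for one with $\lambda s(y)-f(y)<0$, and replace the held pattern by it. On the finite grid of possible patterns this strict inequality is equivalent to a condition of the form (1). The ratio increases with every update, so the run ends within $m$ updates.

For the final $\lambda$, the function $F=\lambda s-f$ is nonnegative on the training set and vanishes exactly at the maximizers. By a fixed rule, add to $F$ a linear function that is injective on the grid and small enough to preserve all strict inequalities between values of $F$ on the grid. Minimize the sum in a second run of the same kind. The minimizer is unique, so it does not depend on the teacher.

**Linear algebra (S2).** We use the classical modular method; see [13] for related linear-space solvers. Clear the denominator of each row. The product of the denominators and the resulting integer determinant both have $O(d\ell)$ bits.

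Let $\varpi>d$ be a prime. Modulo $\varpi$, the traces of the first $d$ powers of the integer matrix can be computed by $d^2$ matrix–vector products while holding $O(d)$ residues. Newton's identities then give the determinant modulo $\varpi$. It suffices to use $O(d\ell)$ primes of polynomial size, combining the residues one at a time by the Chinese remainder theorem.

Cramer's rule gives each coordinate of $B^{-1}x$ or $B^{-\mathsf T}x$ as a ratio of two such determinants. We round it before computing the next coordinate. The result fits in $O(d\ell)$ bits, because (9) and $\|h\|_\infty\le N(h)$ bound $\|B^{-1}\|$ by a polynomial.

**Sampling (S3).** We use the following result of Applegate and Kannan [2]. Let $\Psi$ be convex and $\Gamma$-Lipschitz on a cube of side at most $D$, and take a grid of mesh $\omega\le1/(d\Gamma)$. The lazy Metropolis walk on this grid with weights $\mathrm e^{-\Psi}$, started anywhere, is within total variation $\zeta$ of its stationary law after a number of steps polynomial in $d$, $D/\omega$ and $\log(1/\zeta)$.

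Take $\Psi=\lambda\max(\psi,0)$ with $\lambda=10dD^2$, and let $Q_t=\{z\in Q:\psi(z)\le t\}$. By convexity, $Q_t$ lies in the dilate of $Q_0$ by $1+Dt$ about a minimizer of $\psi$. Hence
$$\int_Q\mathrm e^{-\Psi}=\int_0^\infty\lambda\mathrm e^{-\lambda t}\operatorname{vol}Q_t\,dt\le\frac{\lambda}{\lambda-dD}\operatorname{vol}Q_0 .$$
The density proportional to $\mathrm e^{-\Psi}$ is thus within $1/(10D)$ of the uniform law on $Q_0$.

For a sufficiently small inverse polynomial mesh, a stationary grid point spread uniformly over its cell has a law within $1/(10D)$ of this density, and the cell has diameter below $1/D$. An error $\zeta'$ in the values of $\psi$ changes each acceptance probability by at most $2\lambda\zeta'$. Inverse polynomial accuracy therefore couples the computed walk to the exact one except with probability $1/(10D)$. The walk stores only its current and proposed positions.

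**Rounding.** The vectors of $V$, and $v(h)$ for a stored $h$, are computed exactly. Each new centre is rounded to the same number of bits, so the sizes of $V$, $1/\Delta$ and the keys do not grow from stage to stage.

All radii, step sizes and tolerances in Sect. 3, as well as $\|B\|$ and $\|B^{-1}\|$, lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. These bounds do not depend on the working precision. Carry out the remaining arithmetic with $A\ell$ binary places. Function values and subgradient inequalities then have additive error $2^{-A\ell+O(\ell)}$ on the regions considered. So does the one-step inequality
$$\|z'-z^*\|^2\le\|z-z^*\|^2-2t\,\big(F(z)-F(z^*)\big)+t^2\|g\|^2$$
of the subgradient method for a function $F$ with step $t$ and subgradient $g$. For a sufficiently large constant $A$, these errors, summed over polynomially many steps, are below all the tolerances used.

## 5 Conclusions

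With little memory, the number of updates needed on a fixed training set depends decisively on the threshold. If every mistake causes an update and the memory is almost linear, no update rule improves substantially on the fixed margin perceptron, even with fewer patterns than dimensions. With free thresholds and successive runs, the training set itself can hold the matrix that polynomial methods normally store, and $O(d^\delta)$ vectors suffice to address it.

The lower bound uses an order that depends on the weight vector and does not apply to plain cycling. The polynomial learner uses the perceptron's linear threshold test but not its additive update, and its exponent is too large for practical use. We do not know whether a constant number of vectors allows a condition-free polynomial bound, or whether the exponent $1-\delta$ is optimal for training sets of linear size when $\delta>0$.

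## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically. NeurIPS (2018)
2. Applegate, D., Kannan, R.: Sampling and integration of near log-concave functions. STOC (1991)
3. Awerbuch, B., Kleinberg, R.: Adaptive routing with end-to-end feedback. STOC (2004)
4. Bertsimas, D., Vempala, S.: Solving convex programs by random walks. J. ACM 51 (2004)
5. Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS (2024)
6. Blanchard, M., Zhang, J., Jaillet, P.: Memory-constrained algorithms for convex optimization. NeurIPS (2023)
7. Garber, D.: Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243 (2026)
8. Garber, D., Meshi, O.: Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. NIPS (2016)
9. Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. Naval Res. Logist. Quart. 2 (1955)
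10. Gentile, C.: A new approximate maximal margin classification algorithm. JMLR 2 (2001)
11. Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank–Wolfe optimization variants. NIPS (2015)
12. Li, Y., Long, P.: The relaxed online maximum margin algorithm. Machine Learning 46 (2002)
13. Liu, Y., Nguyen, H.-A., Yang, J.: Numerical linear algebra in linear space. arXiv preprint (2025)
14. Maass, W., Turán, G.: How fast can a threshold gate learn? In: Computational Learning Theory and Natural Learning Systems, vol. 1. MIT Press (1994)
15. Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. COLT (2022)
16. Menart, M., Nikolov, A., Shamir, O.: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026)
17. Novikoff, A.: On convergence proofs on perceptrons. Proc. Symp. Math. Theory of Automata 12 (1962)
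18. Panagiotakopoulos, C., Tsampouka, P.: The perceptron with dynamic margin. arXiv:1105.6041 (2011)
19. Peña, J., Rodríguez, D.: Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. arXiv:1512.06142
20. Woodworth, B., Srebro, N.: Open problem: the oracle complexity of convex optimization with limited memory. COLT (2019)
21. Yu, J., Blanchard, M.: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320 (2026)
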